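# Sparse versus Fully Connected Neural Operators in White Noise: A Spectral Lower Bound and Sharp Exponents for Darcy Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an operator $G_0$ between Hilbert spaces from $n$ input-output pairs whose outputs carry Gaussian white noise of level $\sigma$. Reinhardt, Wang and Zech proved a slower rate for fully connected neural operators than for sparse ones. We show that such a gap is intrinsic to *isotropic* estimators, which commute with the rotations of a finite-dimensional output space. They include PCA-Net with any optimizer, and networks of any size whose dense last layer is trained in an orthonormal basis by stochastic gradient descent from a zero or Gaussian initialization.

For every bounded $G_0$, the squared error of an isotropic estimator is at least of order $\sum_l\min\{\lambda_l,l\sigma^2/n\}$, with high probability once this sum is large compared with $1/n$. Here $\lambda_l$ are the eigenvalues of the output second moment operator, and the bound is attained.

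We apply this to the periodic Darcy operator with independent uniform Fourier coefficients of size $|j|^{-\mathfrak s}$, $\mathfrak s>d+1$. With $\kappa=2(\mathfrak s+1)/d-1$ and up to logarithms, optimally tuned least squares with symmetric tie-breaking has risk $n^{-\kappa/(\kappa+1)}$ over sparse networks. Over fully connected networks with a Euclidean bound on the last layer, the risk is $n^{-\kappa/(\kappa+2)}$. We also characterize the holomorphy classes, under uniform product inputs, on which isotropic estimators can match the known sparse exponent.

## 1 Introduction

Operator learning seeks to reconstruct a map $G_0:\mathcal X\to\mathcal Y$ between function spaces, typically the solution operator of a partial differential equation (PDE), from data

$$y_i=G_0(x_i)+\sigma\varepsilon_i,\qquad x_i\overset{\rm iid}{\sim}\gamma,\qquad i=1,\dots,n. \tag{1.1}$$

Throughout, the $\varepsilon_i$ are Gaussian white noise processes on $\mathcal Y$, independent of each other and of the inputs. A standard approach places a neural network between a linear encoder and a linear decoder, as in PCA-Net [2, 9] and FrameNet [8].

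Reinhardt, Wang and Zech [17] showed that least squares over FrameNets learns holomorphic operators at algebraic rates. If networks of size $N$ reach squared error $N^{-\kappa}$, their bounds on the mean squared error are essentially

$$n^{-\frac{\kappa}{\kappa+1}}\ \text{ for sparse networks},\qquad n^{-\frac{\kappa}{\kappa+2}}\ \text{ for fully connected networks}. \tag{1.2}$$

This leaves two questions open.

First, is the gap in (1.2) real? Practitioners mostly train fully connected networks. In scalar regression, the sparsity constraint used in [18] turned out to be unnecessary [12].

Second, at what rate do these methods learn a *given* PDE operator? Minimax theory cannot answer this, since the minimax risk over a single operator is zero.

We address both questions through the symmetries of the training procedure.

### 1.1 Outline and Contributions

Consider the main example of [17]. On the torus $\mathbb T^d$, let $G_0(a)\in L^2(\mathbb T^d)$ be the mean-zero solution of

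$$-\nabla\cdot((\bar a+a)\nabla u)=f,$$

where $\bar a$ and $f\ne0$ are smooth, $f$ has mean zero, and $\bar a+a$ is uniformly positive. The Fourier coefficients of $a$ are independent and uniform, of size $|j|^{-\mathfrak s}$.

**Theorem 1.1 (Informal).** *Let $\mathfrak s>d+1$ and $\kappa=2(\mathfrak s+1)/d-1$. Up to logarithmic factors, the following hold for this one operator.*

1. *Least squares over sparse FrameNets, optimally tuned and with symmetric tie-breaking, has mean squared error $n^{-\kappa/(\kappa+1)}$.*
2. *Over fully connected FrameNets with a Euclidean bound on the last layer, the corresponding error is $n^{-\kappa/(\kappa+2)}$.*
3. *No isotropic estimator improves on $n^{-\kappa/(\kappa+2)}$, except with exponentially small probability.*

Items 1 and 2 are two-sided bounds. To reach squared error $\epsilon$, isotropic methods therefore need about $\epsilon^{-1/\kappa}$ times as many samples as sparse networks. This factor is the number of output modes that have to be resolved.

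The upper bounds also improve on those of [17]. For $d\geq2$ and $\mathfrak s>2d+1$, [17, Theorem 4.2] gives the sparse rate with $\kappa_0=(\mathfrak s+1)/d-1$, whereas the true value is $\kappa=2\kappa_0+1$. For $d=2$ and $\mathfrak s=6$, the exponent in [17] is $5/7$. The sharp exponents are $6/7$ for sparse and $3/4$ for fully connected networks. Our networks have depth $O(\log^2n)$, compared with $O(\log n)$ in [17].

The lower bound in Theorem 1.1 follows from a result for arbitrary operators (Section 2). For bounded $G_0$ and fixed $\sigma$, the best risk of an isotropic estimator is

$$\sum_{l\ge1}\min\Big\{\lambda_l,\ \frac{l\sigma^2}{n}\Big\} \tag{1.3}$$

up to constants and an additive term of order $1/n$. Thus the $l$-th principal component of the output costs $l$ parameters. This holds for all depths, widths, activations and encoders, and also for pretrained hidden layers.

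Section 3 gives a criterion under which both exponents in (1.2) are sharp. It also treats the holomorphy classes of [17], with input regularity $r$ and output regularity $t$. On these classes, isotropic estimators can match the sparse exponent if and only if $t\ge\frac{1+\sqrt5}{2}(r-\frac12)$.

Section 4 verifies the criterion for Darcy flow. It also shows that, when the source $f$ is unknown, sparse FrameNets are minimax optimal up to logarithms among *all* estimators. The proofs are in the appendices.

### 1.2 Existing Results

**Statistical Theory for Neural Operators.** We refer to [3] for a survey. Hoang, Wang and Zech [10] proved that the sparse exponent of [17] is minimax over a slightly larger holomorphy class. Their lower bound concerns the hardest member of that class. It does not distinguish between architectures, and it gives no lower bound for the Darcy operator itself. For linear operators, optimal estimators that treat the output scales separately appear in [4, 11].

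**Approximation Theory for Neural Operators.** A linear decoder of rank $J$ incurs squared error at least $\sum_{l>J}\lambda_l$ [14]. Formula (1.3) is a statistical counterpart of this bound, and it cannot be avoided by enlarging the network. Our Darcy upper bound emulates an iterative Fourier–Galerkin solver, an idea taken from the analysis of Fourier neural operators in [13]. We combine it with the oracle inequality of [17].

**Lower Bounds from Invariance.** That equivariant procedures have constant risk along orbits is classical. Ng [16] used rotations of the *input* to bound the sample complexity of gradient-trained networks from below; see also [1, 7, 15, 24]. We rotate the *output*. Related local perturbations of orthogonal matrices underlie lower bounds for principal subspace estimation [22, 23]. To our knowledge, the characterization (1.3), the two-sided Darcy rates and the threshold for holomorphy classes are new.

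### 1.3 Notation

The spaces $\mathcal X,\mathcal Y$ are real separable Hilbert spaces with orthonormal bases $(\psi_j)$ and $(\eta_j)$. We write

$$\|G\|_\gamma^2=\int\|G(x)\|_{\mathcal Y}^2\,d\gamma(x),\qquad \|G\|_n^2=\frac1n\sum_{i=1}^n\|G(x_i)\|_{\mathcal Y}^2,\qquad h=\frac{\sigma^2}{n}.$$

For a subspace $V\subset\mathcal Y$, $P_V$ is the orthogonal projection onto $V$ and $O(V)$ is its orthogonal group. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. Constants implicit in $\lesssim$, $\gtrsim$ and $\simeq$ do not depend on the sample size or on discretization parameters. From Section 3 on, $\sigma>0$ is fixed.

## 2 Isotropic Regression in Hilbert Spaces

### 2.1 Problem Formulation

Let $G_0\in L^2(\gamma;\mathcal Y)$, and let $V\subset\mathcal Y$ have dimension $J<\infty$. In model (1.1), the vector $P_Vy_i$ is $P_VG_0(x_i)$ plus $\sigma$ times a standard Gaussian vector in $V$.

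An *estimator with output space $V$* is an $L^2(\gamma;V)$-valued measurable function $\hat G_n=\mathcal A(\mathbf x,\mathbf y)$ of $\mathbf x=(x_i)_i$ and $\mathbf y=(P_Vy_i)_i$. It may also use independent randomness.

**Definition 2.1.** The estimator is *equivariant* under a group $\Gamma\subset O(V)$ if, for all $U\in\Gamma$, all $\mathbf x$ and almost all $\mathbf y\in V^n$,

$$\mathcal A(\mathbf x,U\mathbf y)\quad\text{and}\quad U\mathcal A(\mathbf x,\mathbf y)\quad\text{have the same law}.$$

It is *isotropic* if $\Gamma=O(V)$. It is *sign-symmetric* if $V=\operatorname{span}\{\eta_1,\dots,\eta_J\}$ and $\Gamma$ consists of the maps $\eta_j\mapsto\pm\eta_j$.

As in [17], least squares means minimizing

$$I_n(G)=\frac1n\sum_{i=1}^n\Big(\|G(x_i)\|_{\mathcal Y}^2-2\langle G(x_i),y_i\rangle\Big).$$

Minimizers need not be unique. Suppose the class is invariant under a compact group $\Gamma$, and let $\mathcal A_0$ be a measurable choice of minimizer. For $Q$ Haar distributed on $\Gamma$,

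$$\mathcal A(\mathbf x,\mathbf y)=Q^{-1}\mathcal A_0(\mathbf x,Q\mathbf y) \tag{2.1}$$

is again a minimizer. We call this *symmetric tie-breaking*. It changes nothing when the minimizer is unique.

**Proposition 2.2.** *The following estimators are isotropic.*

1. *Minimizers of $I_n$ plus an $O(V)$-invariant penalty over an $O(V)$-invariant class, with symmetric tie-breaking.*
2. *Networks $x\mapsto W\phi_\vartheta(x)\in\mathbb R^J$, decoded by an orthonormal basis of $V$, after any number of training steps on minibatch versions of $I_n$. Here $W$ starts from zero or from i.i.d. centered Gaussian entries independent of $\vartheta$. It is updated by gradient descent, possibly with momentum and weight decay. The hidden map $\phi_\vartheta$ is arbitrary, and $\vartheta$ may be updated by any rule based on losses and $\vartheta$-gradients.*
3. *PCA decoders. One computes leading principal directions of $P_Vy_1,\dots,P_Vy_n$, with positive eigenvalues and independent random signs. One then fits the scores by any algorithm and decodes with these directions.*
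4. *Linear smoothers $\hat G_n(x)=\sum_iw_i(x,\mathbf x)P_Vy_i$ with scalar weights.*

### 2.2 Main Results

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Sigma=\int G_0\otimes G_0\,d\gamma$. Let $\lambda^V_1\ge\dots\ge\lambda_J^V$ be those of its compression to $V$. Define

$$R_n(V)=\|(I-P_V)G_0\|_\gamma^2+\sum_{l=1}^J\min\{\lambda_l^V,Jh\},\qquad R_n^*=\sum_{l\ge1}\min\{\lambda_l,lh\}.$$

**Theorem 2.3 (Lower bound for a fixed operator).** *There is a universal constant $c>0$ such that the following holds. Let $0\neq G_0\in L^2(\gamma;\mathcal Y)$ and $B=\operatorname{ess\,sup}\|G_0\|_{\mathcal Y}\in(0,\infty]$. Every isotropic estimator with output space $V$ satisfies, with $R=R_n(V)$,*

$$\mathbb P_{G_0}\big(\|\hat G_n-G_0\|_\gamma^2\le cR\big)\le2\exp\Big(-\frac{cnR}{\sigma^2}\Big)+\min\Big\{\frac12,\exp\Big(-\frac{nR}{3B^2}\Big)\Big\}. \tag{2.2}$$

*Moreover, for every $V$,*

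$$R_n(V)\ \ge\ \sum_{l\le J}\min\{\lambda_l,Jh\}+\sum_{l>J}\lambda_l\ \ge\ R_n^*. \tag{2.3}$$

In particular, the mean squared error is at least $cR/4$ whenever $R\ge(\log 8)h/c$. The space $V$ and the estimator may both be designed with full knowledge of $G_0$. With such knowledge the bound is attained.

**Proposition 2.4.** *Let $B<\infty$. For every $V$ there is an isotropic estimator, depending on $G_0$, with*

$$\mathbb E_{G_0}\|\hat G_n-G_0\|_\gamma^2\le(1+B^2/\sigma^2)\,R_n(V).$$

*Furthermore, $\inf_VR_n(V)\le2R_n^*$.*

Sparse networks have fewer symmetries and obey a weaker bound.

**Proposition 2.5.** *Let $\mu_j=\langle\Sigma\eta_j,\eta_j\rangle$. Every sign-symmetric estimator satisfies*

$$\mathbb E_{G_0}\|\hat G_n-G_0\|_\gamma^2\ge\frac{1}{4e^2}\sum_{j:\,\mu_j\le h}\mu_j .$$

## 3 Learning with Sparse and Fully Connected FrameNets

### 3.1 The FrameNet Classes

Assume that $z_j=\langle x,\psi_j\rangle/b_j\in[-1,1]$ on $\operatorname{supp}\gamma$, for given weights $b_j>0$. A FrameNet [8, 17] is an operator

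$$G(x)=\sum_{j=1}^pg_j(z_1,\dots,z_p)\,\eta_j,$$

where $g:\mathbb R^p\to\mathbb R^p$ is a ReLU network. Fix a constant $C_0\geq 1$. For $N\ge2$ we require that

- $p=\lceil C_0N\rceil$, the width is at most $p$, and the depth is at most $\lceil C_0\log^2N\rceil$;
- all weights and biases have modulus at most $C_0$, and $|g|\le C_0$ on $[-1,1]^p$ in the Euclidean norm.

The *sparse class* $\mathbf G^{\rm sp}_N$ consists of those networks with at most $C_0N\log^2N$ nonzero parameters. It is invariant under sign changes of the outputs.

The *fully connected class* $\mathbf G_N^{\rm full}$ has no sparsity constraint. In its last layer, the bias and each column of the weight matrix must have Euclidean norm at most $C_0$. This class is invariant under rotations of the outputs. In [17] the last layer is bounded only entrywise.

### 3.2 Statistical Theory

**Assumption 1.** The operator $G_0$ is bounded on $\operatorname{supp}\gamma$, and for some $\kappa>0$:

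- (a) $\lambda_l\gtrsim l^{-\kappa-1}$ for all $l\geq1$;
- (b) for every $N\ge2$ there is $G\in\mathbf G_N^{\rm sp}\cap\mathbf G_N^{\rm full}$ with $\|G-G_0\|_\gamma^2\lesssim N^{-\kappa}\log N$.

In words, a network of nearly linear size evaluates $G_0$ about as accurately as its output dimension permits. Holomorphy is not assumed.

**Theorem 3.1 (Sharp exponents).** *Under Assumption 1 there are $c,C>0$ such that the following hold for all $n\ge2$.*

1. ***Sparse FrameNet.*** *For $N=\lceil n^{1/(\kappa+1)}\rceil$, every measurable minimizer of $I_n$ over $\mathbf G_N^{\rm sp}$ satisfies*
$$\mathbb E_{G_0}\|\hat G_n-G_0\|_\gamma^2\le Cn^{-\frac{\kappa}{\kappa+1}}\log^6n .$$
*Every sign-symmetric estimator has mean squared error at least $c\,(n\log n)^{-\kappa/(\kappa+1)}$.*

2. ***Fully connected FrameNet.*** *For $N=\lceil n^{1/(\kappa+2)}\rceil$, every measurable minimizer of $I_n$ over $\mathbf G_N^{\rm full}$ satisfies*
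$$\mathbb E_{G_0}\|\hat G_n-G_0\|_\gamma^2\le Cn^{-\frac{\kappa}{\kappa+2}}\log^6n .$$
*Every isotropic estimator, with any output space, satisfies*
$$\mathbb P_{G_0}\Big(\|\hat G_n-G_0\|_\gamma^2\le cn^{-\frac{\kappa}{\kappa+2}}\Big)\le3\exp\big(-cn^{\frac{2}{\kappa+2}}\big). \tag{3.1}$$

With symmetric tie-breaking, the lower bounds apply to the respective least squares estimators for every $N$.

**Remark 3.2 (Tuning does not help).** Train up to $\exp(\frac c2n^{2/(\kappa+2)})$ isotropic estimators on the same data, with different output spaces, architectures, seeds and numbers of steps. By (3.1) and a union bound, with probability tending to one *all* of them have error above $cn^{-\kappa/(\kappa+2)}$. This covers any rule for selecting one of them, even selection by the true error.

### 3.3 Holomorphic Operators

Let $r>1$ and $t>0$. Let $\gamma$ be the law of $\sum_jj^{-r}z_j\psi_j$, with independent $z_j$ uniform on $[-1,1]$. Put $\|y\|_{\mathcal Y_t}^2=\sum_jj^{2t}|\langle y,\eta_j\rangle|^2$.

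Fix a bounded open set $O\supset\operatorname{supp}\gamma$ in the complexification of $\mathcal X$. Let $\mathcal H$ be the class of operators $\operatorname{supp}\gamma\to\mathcal Y$ that extend holomorphically to $O$ with $\sup_O\|G\|_{\mathcal Y_t}\le1$. Write

$$\alpha=2r-1,\qquad\beta=2t,\qquad\rho=\Big(1+\frac1\beta+\frac1{\alpha+\beta}\Big)^{-1}.$$

The exponent obtained for sparse FrameNets in [17, Theorem 3.15] is $\rho_{\rm sp}=\min\{\frac{\alpha}{\alpha+1},\frac{\beta}{\beta+1}\}$.

**Theorem 3.3.** *For every $\tau>0$ and all sufficiently large $n$,*

$$n^{-\rho}\ \lesssim\ \inf_{\hat G_n\ \rm isotropic}\ \sup_{G_0\in\mathcal H}\mathbb E_{G_0}\|\hat G_n-G_0\|_\gamma^2\ \lesssim\ n^{-\min\{\rho,\frac{\alpha}{\alpha+1}\}+\tau}.$$

*Consequently, if $t<\frac{1+\sqrt5}{2}(r-\frac12)$, the optimal exponent for isotropic estimators is $\rho$, and $\rho<\rho_{\rm sp}$. Otherwise isotropic estimators attain $\rho_{\rm sp}$ up to the loss $\tau$.*

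The upper bound is proved with a low-rank polynomial estimator. We do not claim it for least squares over $\mathbf G_N^{\rm full}$.

## 4 Applications

### 4.1 Finite Dimensional Outputs

If $\mathcal Y=\mathbb R^m$ with $m$ fixed, then $R_n(\mathcal Y)\le m^2\sigma^2/n$. Isotropy then forces only a parametric error, which is consistent with the results for fully connected networks in [12]. The gap in Theorem 3.1 arises because the number of relevant output directions grows with $n$.

### 4.2 Parametric Darcy Flow

#### 4.2.1 Setup

Let $\xi_0=1$, $\xi_{2k}=\sqrt2\cos(2\pi k\,\cdot)$ and $\xi_{2k-1}=\sqrt2\sin(2\pi k\,\cdot)$. For $j\in\mathbb N_0^d$, let $\xi_j$ be the corresponding tensor product on $\mathbb T^d$. Put $\langle j\rangle=\max\{1,|j|\}$ and order the indices by nondecreasing $|j|$.

Let $\mathcal X=L^2(\mathbb T^d)$ with $\psi_j=\xi_j$. For $t_0\in[0,1]$, let $\mathcal Y=H^{t_0}(\mathbb T^d)$, normed so that $\eta_j=\langle j\rangle^{-t_0}\xi_j$ is an orthonormal basis. As in [17, Theorem 4.2], $\gamma$ is the law of

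$$a=a_0\sum_{j\in\mathbb N_0^d}\langle j\rangle^{-\mathfrak s}z_j\xi_j,\qquad z_j\overset{\rm iid}{\sim}{\rm Unif}[-1,1],\qquad a_0>0 .$$

Fix $\bar a\in C^\infty(\mathbb T^d)$ such that $A:=\bar a+a\ge a_{\min}>0$ on $\operatorname{supp}\gamma$. For $f$ with mean zero, let $G_f(a)=u$ be the mean-zero solution of $-\nabla\cdot(A\nabla u)=f$. Set

$$s_*=\mathfrak s-\frac d2,\qquad\kappa=\frac{2(\mathfrak s+1-t_0)}{d}-1 .$$

#### 4.2.2 Sample Complexity

**Theorem 4.1.** *Let $d\ge1$, $\mathfrak s>d+1$ and $t_0\in[0,1]$. Let $f\in H^{s_*-1}(\mathbb T^d)$ be nonzero with mean zero. For $C_0$ large enough, $G_0=G_f$ satisfies Assumption 1 with the above $\kappa$. Hence all bounds of Theorem 3.1 hold for the Darcy operator.*

The case $t_0=0$ gives Theorem 1.1. For $d\ge2$, the range $\mathfrak s>d+1$ contains the range $\mathfrak s>3d/2$ of [17].

The next result compares sparse FrameNets with estimators that know the equation and only have to find its right-hand side.

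**Theorem 4.2.** *Let $d,\mathfrak s,t_0$ be as in Theorem 4.1, and let $\mathcal F$ be the set of mean-zero $f$ with $\|f\|_{H^{s_*-1}}\le1$. For all sufficiently large $n$,*

$$\inf_{\hat G_n}\sup_{f\in\mathcal F}\mathbb E_{G_f}\|\hat G_n-G_f\|_\gamma^2\gtrsim n^{-\frac{\kappa}{\kappa+1}},$$

*where the infimum is over all estimators. The sparse FrameNet estimator of Theorem 3.1 attains this rate uniformly on $\mathcal F$, up to the factor $\log^6n$.*

**Remark 4.3 (Multilevel training).** Training a separate isotropic estimator on each dyadic frequency band does not close the gap. Take the band $V$ of frequencies $2K<|k|_\infty\le4K$, with $K^d\simeq n^{1/(\kappa+2)}$. By Lemma C.3, $R_n(V)\gtrsim n^{-\kappa/(\kappa+2)}$ for the operator $P_VG_f$. Theorem 2.3 then bounds the error on this band alone.

## 5 Conclusions

Under white noise, the best risk of an isotropic method for a bounded operator is determined by the output spectrum through (1.3). For Darcy flow this yields the sharp exponents of sparse and fully connected FrameNets, and a polynomial gap between them.

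The lower bound requires isotropy. It does not cover Adam or entrywise constraints in a last layer that acts on a fixed basis. In particular, it does not cover the entrywise bounded fully connected class of [17]. Nor does it cover Fourier neural operators or trained trunk networks. The FrameNet upper bounds concern global minimizers, and we make no claim about computing them.

## Appendix A. Proofs of Section 2

We extend each $U\in O(V)$ by the identity on $V^\perp$. We write $\mathbb P^{\mathbf x}_G$ for the law of the experiment with ground truth $G$, conditional on the inputs. The noise is rotation invariant. Hence, for a $\Gamma$-equivariant estimator and $U\in\Gamma$,

$$\text{the law of }\hat G_n\text{ under }\mathbb P^{\mathbf x}_{UG_0}\text{ is the law of }U\hat G_n\text{ under }\mathbb P^{\mathbf x}_{G_0}. \tag{A.1}$$

### A.1 Proof of Proposition 2.2

1. In (2.1) we have $Q^{-1}\mathcal A_0(\mathbf x,QU\mathbf y)=U(QU)^{-1}\mathcal A_0(\mathbf x,QU\mathbf y)$, and $QU$ is again Haar distributed.

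2. Every minibatch loss satisfies $\ell(UW,\vartheta;U\mathbf y)=\ell(W,\vartheta;\mathbf y)$. Replacing $(W,\mathbf y)$ by $(UW,U\mathbf y)$ therefore preserves the losses and $\vartheta$-gradients, and multiplies the $W$-gradient by $U$. The update of $W$ is a linear combination of earlier iterates and gradients. By induction, the run on $U\mathbf y$ started from $(UW_0,\vartheta_0)$ has iterates $(UW_k,\vartheta_k)$. Finally, $(UW_0,\vartheta_0)$ and $(W_0,\vartheta_0)$ have the same law.

3. For almost all $\mathbf y$, the positive empirical eigenvalues are simple. Rotating $\mathbf y$ rotates the randomly signed principal directions in law and leaves the scores unchanged.

4. This follows from linearity. ∎

### A.2 Proof of Theorem 2.3

**Proof of (2.3).** Set $\lambda_l^V=0$ for $l>J$. The min-max principle gives $\lambda_l^V\le\lambda_l$, and taking traces gives

$$\|(I-P_V)G_0\|_\gamma^2=\sum_{l\ge1}(\lambda_l-\lambda_l^V).$$

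The first inequality follows because $\min\{\lambda_l,Jh\}\le\min\{\lambda_l^V,Jh\}+\lambda_l-\lambda_l^V$. The second holds term by term.

**Step 1: reductions.** We prove (2.2) with $c=\delta/24$, where $\delta=10^{-4}$. The error is always at least $\|(I-P_V)G_0\|_\gamma^2$, so we may assume that

$$\sum_{l\le J}\min\{\lambda_l^V,Jh\}\ge R/2 .$$

If $J=1$, this gives $R\le2h$, and the right-hand side of (2.2) exceeds one. So let $J\ge2$ and $m=\lfloor J/2\rfloor\ge J/3$.

Let $v_1,\dots,v_J$ be orthonormal eigenvectors of the compression of $\Sigma$. Put $q_l=\min\{1,Jh/\lambda_l^V\}$, with $q_l=1$ if $\lambda_l^V=0$. This sequence is nondecreasing. Define

$$q(y)=\sum_{l\le J}q_l\langle y,v_l\rangle^2,\qquad\Omega=\Big\{\mathbf x:\ \frac1n\sum_{i=1}^nq(G_0(x_i))\le2R\Big\}.$$

The variables $q(G_0(x_i))$ lie in $[0,B^2]$ and have mean $\sum_l\min\{\lambda_l^V,Jh\}\le R$. By Markov's inequality and the multiplicative Chernoff bound, $\mathbb P(\Omega^c)$ is at most the last term of (2.2). From now on we fix $\mathbf x\in\Omega$.

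**Step 2: a random rotation.** Let $S$ be an $m\times m$ standard Gaussian matrix, and put

$$T=\sqrt{\delta/m}\;S\operatorname{diag}(\sqrt{q_1},\dots,\sqrt{q_m}).$$

Since $\mathbb E\|S\|_{\rm op}\le2\sqrt m$ [21], the event $E=\{\|S\|_{\rm op}\le4\sqrt m\}$ has probability at least $1/2$. On $E$ we have $\|T\|_{\rm op}\le1$. Define $U$ in the basis $v_1,\dots,v_{2m}$ by

$$U=\begin{pmatrix}(I-T^\top T)^{1/2}&-T^\top\\T&(I-TT^\top)^{1/2}\end{pmatrix},$$

and let it be the identity on the orthogonal complement. The relation $T(I-T^\top T)^{1/2}=(I-TT^\top)^{1/2}T$ shows that $U\in O(V)$.

**Step 3: the rotation is hard to detect.** Since $1-\sqrt{1-s}\le s$ on $[0,1]$,

$$(U-I)^\top(U-I)=2I-U-U^\top\preceq2\operatorname{diag}(T^\top T,\,TT^\top).$$

We have $\mathbb ET^\top T=\delta\operatorname{diag}(q_1,\dots,q_m)$ and $\mathbb ETT^\top\preceq\delta q_mI$. As $q_m\le q_l$ for $l>m$, it follows that

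$$\mathbb E_S\big[1_E\|(U-I)y\|^2\big]\le2\delta q(y)\qquad\text{for all }y\in\mathcal Y.$$

Hence $\mathbb E_S[1_E\|UG_0-G_0\|_n^2]\le4\delta R$. By Markov's inequality, the event

$$E'=E\cap\{\|UG_0-G_0\|_n^2\le16\delta R\}$$

has probability at least $1/4$.

**Step 4: the rotated operator is spread out.** For $l\le m$, put $w_l=\delta q_l\lambda_l^V/m$, and let $D=m\sum_{l\le m}w_l$. By Step 1 and monotonicity of the eigenvalues,

$$w_l\le3\delta h,\qquad D=\delta\sum_{l\le m}\min\{\lambda_l^V,Jh\}\ge\frac{\delta R}{6}.$$

The functions $\zeta_l=\langle G_0,v_l\rangle/(\lambda_l^V)^{1/2}$ with $\lambda_l^V>0$ are orthonormal in $L^2(\gamma)$. For $j,l\le m$,

$$\int\zeta_l\,\langle UG_0,v_{m+j}\rangle\,d\gamma=T_{jl}(\lambda_l^V)^{1/2}=\sqrt{w_l}\,S_{jl}.$$

Fix $F\in L^2(\gamma;\mathcal Y)$. By Bessel's inequality, on $E$,

$$\|F-UG_0\|_\gamma^2\ge\sum_{j,l\le m}(F_{jl}-\sqrt{w_l}S_{jl})^2 .$$

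Here $F_{jl}=\int\zeta_l\langle F,v_{m+j}\rangle\,d\gamma$ does not depend on $S$, and $F_{jl}=0$ if $w_l=0$.

Let $\theta=1/(6\delta h)$, so that $2\theta w_l\le1$. Then

$$\mathbb E\,e^{-\theta(F_{jl}-\sqrt{w_l}S_{jl})^2}\le(1+2\theta w_l)^{-1/2}\le e^{-\theta w_l/2}.$$

Independence and the exponential Markov inequality give, uniformly in $F$,

$$\mathbb P_S\big(E,\ \|F-UG_0\|_\gamma^2\le D/4\big)\le e^{-\theta D/4}\le e^{-R/(144h)}. \tag{A.2}$$

**Step 5: change of measure.** Let $\pi=\mathbb P_{G_0}^{\mathbf x}(\|\hat G_n-G_0\|_\gamma^2\le D/4)$. By (A.1),

$$\pi=\mathbb P^{\mathbf x}_{UG_0}\big(\|\hat G_n-UG_0\|_\gamma^2\le D/4\big)\qquad\text{for every }U\in O(V).$$

The likelihood ratio $d\mathbb P^{\mathbf x}_{UG_0}/d\mathbb P^{\mathbf x}_{G_0}$ has second moment $\exp(\|UG_0-G_0\|_n^2/h)$. On $E'$, the Cauchy–Schwarz inequality therefore yields

$$\pi^2\le e^{16\delta R/h}\;\mathbb P^{\mathbf x}_{G_0}\big(\|\hat G_n-UG_0\|_\gamma^2\le D/4\big).$$

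Integrate over $S\in E'$, exchange the integrals, and apply (A.2) with $F=\hat G_n$. Since $16\delta\le1/288$, we get $\pi^2/4\le e^{-R/(288h)}$, so $\pi\le2e^{-R/(576h)}$. As $D/4\ge cR$ and $c\le1/576$, this proves (2.2). ∎

### A.3 Proof of Proposition 2.4

Let $k$ be the number of indices with $\lambda_l^V>Jh$. With $\zeta_l$ as above, consider the linear smoother

$$\hat G_n(x)=\sum_{l\le k}\zeta_l(x)\,\frac1n\sum_{i=1}^n\zeta_l(x_i)P_Vy_i .$$

Its squared bias is $\|(I-P_V)G_0\|_\gamma^2+\sum_{l>k}\lambda_l^V$. Its variance is at most $k(B^2+J\sigma^2)/n\le(1+B^2/\sigma^2)kJh$. This proves the first claim.

For the second, let $J$ be the number of indices with $\lambda_l>lh$, and let $V$ be spanned by the first $J$ eigenvectors of $\Sigma$. Then

$$R_n(V)\le J^2h+\sum_{l>J}\lambda_l\le2R_n^*. \qquad ∎$$

### A.4 Proof of Proposition 2.5

For $j>J$, the error in the coordinate $\eta_j$ equals $\mu_j$. Let $j\le J$ with $\mu_j\le h$, and let $U$ reverse the sign of $\eta_j$. The Kullback–Leibler divergence between $\mathbb P_{G_0}$ and $\mathbb P_{UG_0}$ is $2\mu_j/h\le2$.

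Put $Z=\int\langle\hat G_n,\eta_j\rangle\langle G_0,\eta_j\rangle\,d\gamma$. By (A.1) and the Bretagnolle–Huber inequality [20],

$$2\,\mathbb P_{G_0}(Z\le0)\ge\mathbb P_{G_0}(Z\le0)+\mathbb P_{UG_0}(Z>0)\ge\tfrac12e^{-2}.$$

On $\{Z\le0\}$, the error in the coordinate $\eta_j$ is at least $\mu_j$. Summing over $j$ gives the claim. ∎

## Appendix B. Proofs of Section 3

### B.1 Proof of Theorem 3.1

**Upper bounds.** We use two results of [17].

First, let $\mathbf G$ be compact in the supremum norm on $\operatorname{supp}\gamma$, with metric entropy at most $\mathcal Q(1+\log_+(1/\delta))$ at each scale $\delta$, where $\mathcal Q\ge1$. Apply [17, Corollary 2.7] with $\delta_n^2\simeq\tilde\delta_n^2\simeq\mathcal Q\log(n)/n$. Every measurable least squares estimator then satisfies

$$\mathbb E_{G_0}\|\hat G_n-G_0\|_\gamma^2\le8\inf_{G\in\mathbf G}\|G-G_0\|_\gamma^2+C\,\frac{\mathcal Q\log n}{n}. \tag{B.1}$$

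The constant depends only on $\sigma$ and on uniform bounds for $\mathbf G$ and $G_0$.

Second, by [17, Lemma 3.12], ReLU FrameNets of depth at most $L$ and width at most $p$, with at most $s$ nonzero parameters bounded by $M\geq1$, have entropy at most

$$(s+1)\log\big(2^{L+6}L^2M^{L+1}p^{L+4}\max\{1,\delta^{-1}\}\big).$$

Both of our classes are compact, being finite unions of continuous images of compact parameter sets. We may take $\mathcal Q\simeq N\log^5N$ for $\mathbf G_N^{\rm sp}$. For $\mathbf G_N^{\rm full}$ we have $s\le(L+1)(p^2+p)$, so we may take $\mathcal Q\simeq N^2\log^5N$. Inserting Assumption 1(b) and the stated values of $N$ into (B.1) gives both upper bounds.

**Isotropic estimators.** For $l\le n^{1/(\kappa+2)}$, Assumption 1(a) gives $\lambda_l\gtrsim l/n$. Hence $R_n^*\gtrsim n^{2/(\kappa+2)-1}$, and (3.1) follows from (2.2) and (2.3).

**Sign-symmetric estimators.** Let $N=\lceil(n\log n)^{1/(\kappa+1)}\rceil$ and $p=\lceil C_0N\rceil$. Assumption 1(b) implies $\sum_{j>p}\mu_j\lesssim N^{-\kappa}\log N$. The number $k$ of indices with $\mu_j>h$ therefore satisfies

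$$k\lesssim N+nN^{-\kappa}\log N\lesssim N .$$

By Ky Fan's inequality, these $k$ diagonal entries of $\Sigma$ sum to at most $\sum_{l\le k}\lambda_l$. Thus

$$\sum_{j:\,\mu_j\le h}\mu_j\ge\sum_{l>k}\lambda_l\gtrsim N^{-\kappa},$$

and Proposition 2.5 applies. ∎

### B.2 Proof of Theorem 3.3

**Lower bound.** Given $V$ of dimension $J$, choose $y_0\in\operatorname{span}\{\eta_1,\dots,\eta_{J+1}\}$ orthogonal to $V$, with $\|y_0\|=\frac12(J+1)^{-t}$. Then $\|y_0\|_{\mathcal Y_t}\le\frac12$. For $c_0>0$ small, depending only on $O$, the operator

$$G_0(x)=y_0+c_0\sum_jj^{-t}\langle x,\psi_j\rangle\eta_j$$

belongs to $\mathcal H$. Its mean is $y_0$, so $R_n(V)\ge\frac14(J+1)^{-\beta}$. Its covariance is diagonal with entries $c_0^2l^{-2r-2t}/3$, so $\lambda_l\gtrsim l^{-\alpha-\beta-1}$.

If $J\le n^{\rho/\beta}$, the first bound gives $R_n(V)\gtrsim n^{-\rho}$. Otherwise, take $k=\lfloor n^{\rho/(\alpha+\beta)}\rfloor\le J$. By (2.3),

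$$R_n(V)\ge k\min\{\lambda_k,Jh\}\gtrsim\min\{k^{-\alpha-\beta},\,kn^{\rho/\beta-1}\}\gtrsim n^{-\rho}.$$

Since $\rho<1$, Theorem 2.3 gives the claim for large $n$.

**The estimator.** Let $L_\nu$ be the orthonormal tensor Legendre polynomials in $z$. We use the following estimate from [10, Theorem 2.9]; see also [8, 17]. For $1<r'<r$ and $0<t'<t$, there is an enumeration $(\nu_i)$ with downward closed initial segments such that the coefficients $g_i=\int L_{\nu_i}G_0\,d\gamma$ satisfy

$$\|g_i\|_{\mathcal Y_{t'}}\lesssim i^{-r'}\qquad\text{uniformly on }\mathcal H. \tag{B.2}$$

We take $r',t'$ sufficiently close to $r,t$, depending on $\tau$.

Set $\epsilon=n^{-\min\{\rho,\alpha/(\alpha+1)\}}$, $J=\lceil\epsilon^{-1/\beta}\rceil$ and $V=\operatorname{span}\{\eta_1,\dots,\eta_J\}$. For each power of two $N\le\epsilon^{-1/\alpha}$, let $C_N$ be the $J\times N$ matrix with columns $P_Vg_i$, $N\le i<2N$. Let $\hat C_N$ have the columns $\frac1n\sum_{m=1}^nL_{\nu_i}(x_m)P_Vy_m$.

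Estimate $C_N$ by a best Frobenius approximation $D_N$ of $\hat C_N$ of rank at most

$$k=\min\big\{N,\lceil(N^{-\alpha}/\epsilon)^{1/\beta}\rceil\big\},$$

and estimate all other coefficients by zero. With symmetric tie-breaking this estimator is isotropic. The discarded coefficients and output modes contribute squared error $\lesssim n^{\tau/2}\epsilon$.

**The error of one block.** Let $C'$ be a best rank-$k$ approximation of $C_N$. The inequality $\|D_N-\hat C_N\|_F\le\|C'-\hat C_N\|_F$ gives

$$\|D_N-C_N\|_F^2\le\|C'-C_N\|_F^2+2\sqrt{2k}\,\|\hat C_N-C_N\|_{\rm op}\|D_N-C'\|_F .$$

By the triangle and Young inequalities,

$$\|D_N-C_N\|_F^2\lesssim\|C'-C_N\|_F^2+k\|\hat C_N-C_N\|_{\rm op}^2. \tag{B.3}$$

The first term vanishes if $k=N$. Otherwise, keeping the first $k$ rows of $C_N$ and using (B.2) bounds it by $Ck^{-2t'}N^{1-2r'}\lesssim n^{\tau/2}\epsilon$.

For the second term, split $\hat C_N-C_N$ into a sampling part and a noise part. Since $\|G_0\|_{\mathcal Y}\le1$, the sampling part has expected squared Frobenius norm at most $N/n$. The noise part is $\frac\sigma n\Xi\Phi$, where $\Xi$ is a $J\times n$ standard Gaussian matrix and $\Phi$ is the $n\times N$ matrix of Legendre evaluations. Chevet's inequality and Gaussian concentration [21] give

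$$\mathbb E\big[\|\Xi\Phi\|_{\rm op}^2\,\big|\,\Phi\big]\lesssim J\|\Phi\|_{\rm op}^2+\|\Phi\|_F^2 .$$

A downward closed set $\Lambda$ satisfies $\sum_{\nu\in\Lambda}L_\nu^2\le|\Lambda|^2$ pointwise [5]. As $\alpha>1$, we have $N\le\sqrt n$, so the rows of $\Phi$ have squared norm at most $4n$. The matrix Chernoff inequality [19] gives $\mathbb E\|\Phi\|_{\rm op}^2\lesssim n\log n$. Also $\mathbb E\|\Phi\|_F^2=nN$. Hence

$$\mathbb E\|\hat C_N-C_N\|_{\rm op}^2\lesssim\frac{(N+J)\log n}{n}.$$

It remains to check that $k(N+J)\lesssim n\epsilon$. By its definition, $k\le2\epsilon^{-1/(\alpha+\beta)}$. Therefore

$$kJ\lesssim\epsilon^{1-1/\rho}\le n\epsilon .$$

If $N>J$, then $\alpha<\beta$, and

$$kN\le2\epsilon^{-1/\beta}N^{1-\alpha/\beta}\le2\epsilon^{-1/\alpha}\le2n\epsilon .$$

Summing (B.3) over the $O(\log n)$ blocks proves the upper bound.

**The threshold.** We always have $\rho<\beta/(\beta+1)$. The inequality $\rho\ge\alpha/(\alpha+1)$ is equivalent to $\beta^2-\alpha\beta-\alpha^2\ge0$, that is, to $\beta/\alpha\ge(1+\sqrt5)/2$. ∎

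## Appendix C. Proofs of Section 4

All estimates below are uniform in $z\in[-1,1]^{\mathbb N_0^d}$. Let $\deg j=\max_i\lceil j_i/2\rceil$. The $\xi_j$ with $\deg j\le K$ span the real trigonometric polynomials with frequencies $|k|_\infty\le K$. We write $-\Delta\xi_j=\omega_j\xi_j$, so that $\omega_j\simeq\langle j\rangle^2$ for $j\ne0$.

Since $\mathfrak s>d+1$,

$$\sum_{k\in\mathbb Z^d}(1+|k|)|\hat A(k)|\le C,\qquad\|A\|_{H^s}^2\le\frac{C}{s_*-s}\quad(1\le s<s_*). \tag{C.1}$$

In particular, $A$ is bounded in $C^1$, and $A\le a_{\max}$ for some constant $a_{\max}$. The equation $-\nabla\cdot(A\nabla w)=g$ can be written as $-\Delta w=(g+\nabla A\cdot\nabla w)/A$. Together with the energy estimate, this shows that for mean-zero $w$ and $g$,

$$\|w\|_{H^2}\simeq\|g\|_{L^2}. \tag{C.2}$$

### C.1 Regularity

**Lemma C.1.** *Fix $s_0\in(d/2+1,s_*)$. Then $\|\nabla u\|_\infty\le C$, and $\|u\|_{H^{s+1}}^2\le C/(s_*-s)$ for $s_0\le s<s_*$. The constant depends on $f$ only through an upper bound for $\|f\|_{H^{s_*-1}}$.*

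*Proof.* By approximation, we may assume that $f$ is smooth and that only finitely many $z_j$ are nonzero. Then $u$ is smooth.

Let $\Lambda^s$ be the Fourier multiplier $\langle k\rangle^s$. Uniformly for $1\le s\le s_*$,

$$|\langle k\rangle^s-\langle k'\rangle^s|\lesssim|k-k'|\langle k'\rangle^{s-1}+\langle k-k'\rangle^s .$$

Young's convolution inequality and (C.1) give

$$\|[\Lambda^s,A]\nabla u\|_{L^2}\lesssim\|u\|_{H^s}+\|A\|_{H^s}\|\widehat{\nabla u}\|_{\ell^1}\lesssim\|u\|_{H^s}+\|A\|_{H^s}\|u\|_{H^{s_0}} .$$

Testing the equation with $\Lambda^{2s}u$, we obtain

$$\|u\|_{H^{s+1}}\lesssim\|f\|_{H^{s-1}}+\|u\|_{H^s}+\|A\|_{H^s}\|u\|_{H^{s_0}} .$$

We combine this with the energy estimate and the interpolation inequality $\|u\|_{H^s}\le\epsilon\|u\|_{H^{s+1}}+C_\epsilon\|u\|_{H^1}$. The choice $s=s_0$ gives $\|u\|_{H^{s_0+1}}\le C$, and hence the bound on $\nabla u$. For general $s$ we then get $\|u\|_{H^{s+1}}\lesssim1+\|A\|_{H^s}$, and (C.1) finishes the proof. ∎

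### C.2 Network Approximation

**Lemma C.2.** *For $C_0$ large enough, Assumption 1(b) holds for $G_f$, uniformly for $f$ in bounded subsets of $H^{s_*-1}$.*

*Proof.* It suffices to treat large $N$, since the zero network handles bounded $N$. Put $K=\lceil N^{1/d}\rceil$.

*Galerkin error.* Let $u_K$ be the Galerkin solution in the span of $e_l=\xi_l/\sqrt{\omega_l}$, $0<\deg l\le K$. Céa's lemma gives $\|u-u_K\|_{H^1}\lesssim K^{-s}\|u\|_{H^{s+1}}$. By (C.2), the Aubin–Nitsche argument gains a factor $K^{-1}$ in $L^2$. Interpolate between these bounds and take $s=s_*-1/\log K$ in Lemma C.1. This gives

$$\|u-u_K\|_{H^{t_0}}^2\lesssim K^{-2(s_*+1-t_0)}\log K=K^{-d\kappa}\log K. \tag{C.3}$$

*Factorization.* The coefficient vector $c_*$ of $u_K$ solves $\mathbf Ac_*=b$, where $\mathbf A_{ll'}=\int A\nabla e_l\cdot\nabla e_{l'}$ and $b_l=\int fe_l$. The spectrum of $\mathbf A$ lies in $[a_{\min},a_{\max}]$, and $|b|\le C$.

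Only the truncation $A_K$ of $A$ to frequencies $|k|_\infty\le2K$ enters $\mathbf A$. With $A_K$ in place of $A$, the integrands have frequencies at most $4K$. They are integrated exactly on a uniform grid whose number of points per direction is a power of two in $(4K,8K]$. Let $N_g\simeq K^d$ be the total number of grid points, and let $\mathbf Dc$ list the grid values of $N_g^{-1/2}\nabla\sum_lc_le_l$. Then $\mathbf D$ is an isometry, and

$$\mathbf A=\mathbf D^\top\operatorname{diag}(A_K|_{\rm grid})\,\mathbf D,$$

where each grid value is repeated $d$ times.

Write the fast Fourier transform in real arithmetic. It expresses $\mathbf D$, $\mathbf D^\top$ and $z\mapsto A_K|_{\rm grid}$ as compositions of $O(\log K)$ affine maps. Each of these has $O(K^d)$ nonzero coefficients, all bounded independently of $K$. By (C.1), the values of $A_K$ are bounded as well.

*Iteration.* Starting from $c^0=0$, iterate

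$$c^{i+1}=c^i+a_{\max}^{-1}(b-\mathbf Ac^i).$$

The only nonlinear operations in one step are $dN_g$ scalar products. By [6, Proposition III.3], a product on a fixed bounded square can be approximated to accuracy $\delta$ by a ReLU network of width $5$ and depth $O(\log(1/\delta))$, with parameters bounded by one.

Using these networks perturbs $\mathbf Ac^i$ by at most $\sqrt{dN_g}\,\delta$. By induction,

$$|c^i-c_*|\le\Big(1-\frac{a_{\min}}{a_{\max}}\Big)^i|c_*|+\frac{\sqrt{dN_g}\,\delta}{a_{\min}}.$$

When the last term is at most one, this also gives $|\mathbf Dc^i|\le2|c_*|+1$. All factors therefore stay in a fixed square, as the induction requires. Choosing $\delta$ as a negative power of $K$ and taking $O(\log K)$ steps yields $|c^i-c_*|^2\le K^{-d\kappa}$.

*Size.* Affine maps and stored values pass through ReLU layers by means of $v=v_+-(-v)_+$. The resulting network has width $O(N)$, depth $O(\log^2N)$, and $O(N\log^2N)$ nonzero parameters, all bounded. It uses only the first $O(N)$ inputs and outputs.

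Its last layer returns the coefficients $\langle l\rangle^{t_0}\omega_l^{-1/2}c^i_l$ with respect to $\eta_l$. Each column of this layer has at most one nonzero entry, and this entry is bounded. The output is bounded on the whole input cube. For $C_0$ large, the network therefore belongs to both classes, and (C.3) gives the required error. ∎

### C.3 The Output Spectrum

**Lemma C.3.** *Let $f\ne0$. There is $c>0$ such that, for all large $K$, the compression of $\Sigma$ to $\operatorname{span}\{\eta_l:2K<\deg l\le3K\}$ has at least $cK^d$ eigenvalues larger than $cK^{-d(\kappa+1)}$.*

*Proof.* Let $\mathcal I=\{j:K<\deg j\le4K\}$ and $\mathcal I'=\{l:2K<\deg l\le3K\}$. All matrices below are indexed by $(j,l)\in\mathcal I\times\mathcal I'$, and expectations are over $z$.

*Step 1: linearization.* The derivative $u'[g]$ of $u$ in the direction $g$ solves

$$\int A\nabla u'[g]\cdot\nabla v=-\int g\nabla u\cdot\nabla v\qquad\text{for all }v\in H^1 .$$

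For a trigonometric polynomial $\varphi$, let $w_\varphi$ solve $-\nabla\cdot(A\nabla w_\varphi)=-\Delta\varphi$. Then $\|\nabla w_\varphi\|_{L^2}\lesssim\|\nabla\varphi\|_{L^2}$, and

$$(u'[g],-\Delta\varphi)_{L^2}=-\int g\nabla u\cdot\nabla w_\varphi .$$

Since $A\nabla(\varphi/A)=\nabla\varphi-\varphi\nabla A/A$, the energy estimate gives $\|\nabla(w_\varphi-\varphi/A)\|_{L^2}\lesssim\|\varphi\|_{L^2}$. Consequently

$$\|\nabla w_\varphi-A^{-1}\nabla\varphi\|_{L^2}\lesssim\|\varphi\|_{L^2}.$$

Put $F=\nabla u/A$ and $H_{jl}=(u'[\xi_j],-\Delta\xi_l)_{L^2}$. Using $\|\nabla u\|_\infty\le C$, we conclude that

$$\|H\|_{\rm op}\lesssim K,\qquad H_{jl}=-\int\xi_j\,F\cdot\nabla\xi_l+H'_{jl},\qquad\|H'\|_{\rm op}\lesssim1. \tag{C.4}$$

*Step 2: averaging.* Since $f\ne0$, $F$ is a nonzero element of $L^2(\gamma;L^2(\mathbb T^d;\mathbb R^d))$. Hence there is a normalized tensor Legendre polynomial $\chi(z)$ with $v:=\mathbb E[\chi F]\ne0$. For large $K$, $\chi$ does not depend on any $z_j$ with $j\in\mathcal I$. Define

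$$\bar H_{jl}=\mathbb E\big[\chi\,(1-z_j^2)H_{jl}\big].$$

By (C.4) and $\mathbb E|\chi|\le1$, we have $\|\bar H\|_{\rm op}\lesssim K$.

Write $1-z_j^2=\frac23+(\frac13-z_j^2)$, and put $v_j=\mathbb E[(\frac13-z_j^2)\chi F]$. Then

$$\bar H_{jl}=-\frac23\int\xi_j\,v\cdot\nabla\xi_l-\int\xi_j\,v_j\cdot\nabla\xi_l+\mathbb E\big[\chi(1-z_j^2)H'_{jl}\big]. \tag{C.5}$$

The third matrix has bounded operator norm, so its squared Frobenius norm is $O(K^d)$.

For the second matrix, note that the functions $\frac13-z_j^2$ are orthogonal and have equal norms. Bessel's inequality gives $\sum_j\|v_j\|_{L^2}^2\le C$. The fields $\nabla\xi_l$ are orthogonal with norms $O(K)$, and the $\xi_j$ are uniformly bounded. Its squared Frobenius norm is therefore at most $CK^2\sum_j\|\xi_jv_j\|_{L^2}^2=O(K^2)$.

For the first matrix, fix $k_0\in\mathbb Z^d$ with $\hat v(k_0)\ne0$, and let $K\ge|k_0|_\infty$. Pass unitarily to complex exponentials and keep only the pairs of frequencies $(k+k_0,k)$. This gives

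$$\sum_{j,l}\Big(\int\xi_j\,v\cdot\nabla\xi_l\Big)^2\ge4\pi^2\sum_{2K<|k|_\infty\le3K}|\hat v(k_0)\cdot k|^2\gtrsim K^{d+2}.$$

The last step uses the symmetry of the shell under permutations and sign changes of the coordinates.

Thus $\|\bar H\|_F^2\gtrsim K^{d+2}$ for large $K$. The matrix $\bar H$ has $O(K^d)$ singular values, each of size $O(K)$. Hence at least $cK^d$ of them exceed $cK$.

*Step 3: comparison with $\Sigma$.* The functions $\zeta_j=\sqrt3\,z_j\chi$, $j\in\mathcal I$, are orthonormal in $L^2(\gamma)$. Put $Z_{jl}=\mathbb E[\zeta_j\langle u,\eta_l\rangle_{\mathcal Y}]$. By Bessel's inequality, the compression of $\Sigma$ dominates $Z^\top Z$.

Integration by parts gives $\mathbb E[z_j\Psi]=\frac12\mathbb E[(1-z_j^2)\partial_{z_j}\Psi]$ for $\Psi$ continuously differentiable in $z_j$. We also have

$$\partial_{z_j}u=a_0\langle j\rangle^{-\mathfrak s}u'[\xi_j],\qquad\langle u,\eta_l\rangle_{\mathcal Y}=\langle l\rangle^{t_0}(u,\xi_l)_{L^2}.$$

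Therefore

$$Z_{jl}=\frac{\sqrt3\,a_0}{2}\,\langle j\rangle^{-\mathfrak s}\,\bar H_{jl}\,\langle l\rangle^{t_0}\omega_l^{-1}.$$

The two diagonal factors have entries of order $K^{-\mathfrak s}$ and $K^{t_0-2}$. So $Z$ has at least $cK^d$ singular values $\gtrsim K^{-(\mathfrak s+1-t_0)}$. Since $2(\mathfrak s+1-t_0)=d(\kappa+1)$, the claim follows. ∎

### C.4 Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* The energy estimate shows that $G_f$ is bounded, and Lemma C.2 gives Assumption 1(b). Given $l$, choose $K\simeq l^{1/d}$ large enough that Lemma C.3 applies and $cK^d\ge l$. The min-max principle then gives $\lambda_l\gtrsim l^{-\kappa-1}$, which is Assumption 1(a). ∎

*Proof of Theorem 4.2.* The upper bound follows from (B.1) and the uniformity in Lemma C.2.

For the lower bound, we use (C.2), duality and interpolation. They show that $-\nabla\cdot A\nabla$ is an isomorphism from $H^{t_0}$ to $H^{t_0-2}$ on mean-zero functions, uniformly in $z$. Hence

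$$\|G_f-G_{f'}\|_\gamma\simeq\|f-f'\|_{H^{t_0-2}} .$$

Take $K^d\simeq n^{1/(\kappa+1)}$ and consider the sources

$$f_\theta=c_1n^{-1/2}\sum_{0<\deg j\le K}\theta_j\langle j\rangle^{2-t_0}\xi_j,\qquad\theta_j\in\{0,1\}.$$

Their squared $H^{s_*-1}$-norms are $\lesssim c_1^2K^{d(\kappa+1)}/n$, so they lie in $\mathcal F$ for small $c_1$.

The Varshamov–Gilbert bound provides $\exp(cK^d)$ of these sources whose operators have mutual squared distances $\simeq c_1^2K^d/n$. The Kullback–Leibler divergences between the corresponding data laws equal

$$\frac{n}{2\sigma^2}\|G_f-G_{f'}\|_\gamma^2\lesssim c_1^2K^d .$$

For small $c_1$, Fano's inequality [20] gives a minimax risk $\gtrsim K^d/n\simeq n^{-\kappa/(\kappa+1)}$. ∎
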